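\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Exact Pruning for Causal Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp bounds on a large class of causal queries are the optimal values of
linear programs (LPs) indexed by response functions. Shridharan and Iyengar
(2023) showed that these LPs can be pruned without loss to one variable per
valid hyperarc, and gave tests for constructing the pruned LPs directly. We
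give a two-paragraph proof of exact pruning and direct construction, for all
graphs and queries in their class. The idea is to view a hyperarc as a table
and the counterfactual world as one more row. A single consistency check then
decides validity and yields both objective coefficients. Our coefficient test
necessarily differs from the published tests: a graph with four variables
shows that those tests, and the closed form derived from them, are false in
the stated generality. We prove that they always give valid outer bounds, and
that they are exact when the treatments and critical contexts are parents of
the outcomes. The extension to queries with additional observations follows
in a few lines, without fractional programming.
\end{abstract}

\section{Introduction}

How likely is a patient of known age and sex to recover if we prescribe a
given treatment? When unrecorded factors influence both prescriptions and
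recovery, medical records do not determine the answer. They only confine it
to an interval, and we would like to compute that interval exactly.

\citet{balke} obtained such intervals from an LP with one variable for each
way a unit could respond to its causes, and \citet{sachs} extended the method
to a large class of graphs. \citet{bellot} gives a criterion for linearity in
a wider class. These LPs are enormous even for modest graphs.
\citet{si22,si23} therefore merged all response functions that induce the
same map from contexts to observations. They call such a map a
\emph{hyperarc}. \citet{rossetto} use a related aggregation when only a causal
order is known.

We refer to \citet{si23} as SI. Their main result, in their Section~3, is that
merging preserves both bounds and that the merged LPs can be constructed
without listing response functions. The argument consists of a partition
lemma, an aggregation step, a test for validity (their Theorem~5), and a test
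for each of the two objectives (their Theorems~6 and~7). The last two tests
rest on a notion of critical variables, and each has its own proof by
contradiction and case analysis. Our contributions are the following.

\begin{enumerate}[(a)]
\item In Section~\ref{sec:prune} we replace this chain by one short argument
  (Theorem~\ref{thm:main}). It treats validity and both objectives together,
  and uses neither critical variables, nor case analysis, nor any external
  result. It covers every graph and query allowed in SI.
\item In Section~\ref{sec:closed} we show that Theorems~6 and~7 of SI, and the
  closed form in their Theorem~8, are false as stated. Thus
  Theorem~\ref{thm:main} keeps the full scope of their result but corrects
  its coefficient test. We recover the three published statements under a
  graphical condition that covers the instrumental variable graph and their
  multiple-treatment application. The corrected test is slower than the
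  published ones, and Appendix~\ref{app:hard} shows that some slowdown is
  unavoidable unless $\mathrm{P}=\mathrm{NP}$.
\item In Section~\ref{sec:obs} we handle additional observations with one
  corollary, in place of three further theorems and a transformation of a
  fractional LP.
\end{enumerate}

Parts (a) and (c) of Theorem~\ref{thm:main} are due to SI. So are the ideas
behind them, namely completing partially specified functions and moving mass
within a hyperarc. Comparing worlds through their parent values is also an
established idea. It appears in the possible worlds framework of
\citet{fraser}, the exclusivity graphs of \citet{poderini}, and the recursive
criterion for contradictory events of \citet[Proposition~3]{finkelstein}. Our
simplification is to specify the counterfactual value of \emph{every}
variable, after which the completion argument alone computes the objective.

Section~\ref{sec:setup} fixes notation, Sections~\ref{sec:prune}--\ref{sec:obs}
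contain the results above, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:examples} revisits the examples of SI.

\section{Causal Inference Problems}
\label{sec:setup}

Let $G$ be a directed acyclic graph on binary variables $V_j$, where
$j\in N=\{1,\dots,n\}$. The parents of $V_j$ are indexed by $P_j$, and $v_T$
is the restriction of an assignment $v$ to the index set $T$. Binary values
are only a notational convenience: the proofs of Theorem~\ref{thm:main} and
its corollaries apply to any finite domains with at least two values.

\begin{assumption}[\citealp{sachs,si23}]
The set $N$ is the disjoint union of $A$ and $B$. The \emph{contexts} $V_A$
have no parents in $G$ and share no unobserved confounder with $V_B$. The
variables in $V_B$ may be confounded arbitrarily.
\end{assumption}

The data are the probabilities $p_{b.a}=\PP(V_B=b\mid V_A=a)$. For disjoint
sets $I,O\subseteq B$ with $O\ne\emptyset$, we wish to bound the query
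\[
  \Q=\PP\big(V_O(V_I=q_I)=q_O\mid V_A=q_A\big).
\]

A \emph{response function} is a tuple $r=(r_j)_{j\in B}$ of arbitrary truth
tables $r_j:\{0,1\}^{P_j}\to\{0,1\}$. Let $R$ be the set of all such tuples.
The structural equation at $j$ is
\begin{equation}
  \label{eq:se}
  r_j(v_{P_j})=v_j .
\end{equation}
Solving these equations in topological order defines two objects.
\begin{itemize}
\item For each $a\in\{0,1\}^A$, exactly one assignment $v$ with $v_A=a$
  satisfies \eqref{eq:se} at all $j\in B$. We write $h^r(a)=v_B$ for the
  observation in context $a$.
\item Exactly one assignment that equals $q$ on $A\cup I$ satisfies
  \eqref{eq:se} at all $j\in B\setminus I$. We call it the
  \emph{counterfactual world} $w^r$.
\end{itemize}
Put $R_\Q=\{r:w^r_O=q_O\}$. The confounder induces an unknown distribution
$\mu$ on $R$, and the causal bounds of \citet{balke} and \citet{sachs} are
\begin{equation}
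  \label{eq:lp}
  \begin{array}{rl}
    \alpha_L/\alpha_U=\min/\max & \sum_{r\in R_\Q}\mu_r\\[3pt]
    \text{s.t.} & \sum_{r:\,h^r(a)=b}\mu_r=p_{b.a}\quad\text{for all }a,b,\\[3pt]
    & \mu\ge0.
  \end{array}
\end{equation}
We assume that the data are compatible with $G$, meaning that \eqref{eq:lp} is
feasible. Summing the constraints over $b$ shows that $\mu$ has total mass
one.

\section{Pruning the LP}
\label{sec:prune}

A \emph{hyperarc} is any map $h:\{0,1\}^A\to\{0,1\}^B$. Let
$R_h=\{r:h^r=h\}$. The hyperarc is \emph{valid} if $R_h\neq\emptyset$, and $H$
is the set of valid hyperarcs. For $h\in H$ define
\[
  c^L_h=\min_{r\in R_h}\one\{r\in R_\Q\},\qquad
  c^U_h=\max_{r\in R_h}\one\{r\in R_\Q\}.
\]
Thus $c^L_h=1$ means $R_h\subseteq R_\Q$, and $c^U_h=0$ means
$R_h\cap R_\Q=\emptyset$. The pruned LPs of SI are
\begin{equation}
  \label{eq:pruned}
  \min_{x\in\mathcal X}\sum_{h\in H}c^L_hx_h
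  \qquad\text{and}\qquad
  \max_{x\in\mathcal X}\sum_{h\in H}c^U_hx_h,
\end{equation}
where $\mathcal X$ is the set of $x\in\mathbb R^H_{\ge0}$ with
$\sum_{h:\,h(a)=b}x_h=p_{b.a}$ for all $a,b$. We must show that these LPs have
values $\alpha_L$ and $\alpha_U$, and we must find $H$, $c^L$ and $c^U$
without searching $R$.

\subsection{Adding a Counterfactual Row}

Regard $h$ as a table whose \emph{rows} are the assignments
$(a,h(a))\in\{0,1\}^N$.

\begin{definition}[Clash]
Two assignments $u,v\in\{0,1\}^N$ \emph{clash at} $j$ if $u_{P_j}=v_{P_j}$ and
$u_j\ne v_j$. Let $K_h$ be the set of assignments that equal $q$ on $A\cup I$
and do not clash with any row of $h$ at any $j\in B\setminus I$.
\end{definition}

For example, take the graph $Z\to X\to Y$ with context $Z$ and query
$\PP(Y(X=1)=1\mid Z=1)$. Let $h$ have rows $(z,x,y)=(0,1,1)$ and $(1,0,0)$.
The candidates for $K_h$ are $(1,1,0)$ and $(1,1,1)$. Only the first clashes
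with a row at $Y$, so $K_h=\{(1,1,1)\}$. The next theorem then gives
$c^L_h=c^U_h=1$.

\begin{theorem}[Exact pruning and direct construction]
\label{thm:main}
\leavevmode
\begin{enumerate}[(a)]
\item A hyperarc is valid if and only if no two of its rows clash at any
  $j\in B$.
\item If $h$ is valid, then $\{w^r:r\in R_h\}=K_h$. Consequently,
  \[
    c^L_h=\min_{w\in K_h}\one\{w_O=q_O\},\qquad
    c^U_h=\max_{w\in K_h}\one\{w_O=q_O\}.
  \]
\item The LPs \eqref{eq:pruned} have optimal values $\alpha_L$ and $\alpha_U$.
\end{enumerate}
\end{theorem}

\begin{proof}
For given $v$ and $j$, equation \eqref{eq:se} prescribes one entry of one
truth table. Entries can be chosen independently, so a collection of these
equations has a solution $r$ exactly when no entry is prescribed two different
values, that is, when no two of the equations come from a clash. The condition
$r\in R_h$ consists of the equations of the rows of $h$ at all $j\in B$. This
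proves (a). For $w$ equal to $q$ on $A\cup I$, the condition $w^r=w$ adds the
equations of $w$ at all $j\in B\setminus I$. If $h$ is valid, any clash in the
enlarged collection is between $w$ and a row. This proves (b).

If $\mu$ is feasible for \eqref{eq:lp}, then $x_h=\sum_{r\in R_h}\mu_r$
defines a point of $\mathcal X$, and
\[
  \sum_{h}c^L_hx_h\ \le\ \sum_{r\in R_\Q}\mu_r\ \le\ \sum_h c^U_hx_h .
\]
Conversely, given $x\in\mathcal X$, place the mass $x_h$ on one $r\in R_h$
that attains $c^L_h$ (respectively $c^U_h$). The resulting $\mu$ is feasible
and makes the left (respectively right) inequality an equality. This
proves (c).
\end{proof}

\subsection{Constructing the Pruned LPs}

Theorem~\ref{thm:main} is already an algorithm. For each hyperarc $h$, discard
$h$ if two rows clash. Otherwise compare each of the $2^{|B|-|I|}$ candidates
for $K_h$ with the $2^{|A|}$ rows, and read off $c^L_h$ and $c^U_h$.

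Let $s$ be the number of vertices plus the number of arcs of $G$. Comparing
two assignments takes time $O(s)$. Validity therefore costs $O(4^{|A|}s)$ per
hyperarc, and the two coefficients together cost $O(2^{n-|I|}s)$. For scale,
the data $p$ have $2^n$ entries, whereas
$|R|=\prod_{j\in B}2^{2^{|P_j|}}$. The algorithm never forms a response
function.

\section{Bounds in Closed Form}
\label{sec:closed}

We now compare Theorem~\ref{thm:main}(b) with the published tests. Delete all
arcs into $V_I$, and let $C$ index the outcomes and their ancestors in the
remaining graph. These are the \emph{critical} variables. Put
$S=(A\cap C)\cup I$, and say that a row $v$ \emph{matches} if $v_S=q_S$.
Define
\begin{align*}
  \hat c^L_h&=\one\{\text{some matching row of $h$ has }v_O=q_O\},\\
  \hat c^U_h&=1-\one\{\text{some matching row of $h$ has }v_O\ne q_O\}.
\end{align*}
SI assume that $I\subseteq C$ and that every context has a child. Their
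Theorems~6 and~7 assert that $c^L=\hat c^L$ and $c^U=\hat c^U$. Their
Theorem~8 asserts that, when $A\subseteq C$, the values $\alpha_L$ and
$\alpha_U$ equal
\[
  \beta_L=\sum_{b:\,b_I=q_I,\ b_O=q_O}p_{b.q_A},\qquad
  \beta_U=1-\sum_{b:\,b_I=q_I,\ b_O\ne q_O}p_{b.q_A}.
\]
These are the natural bounds of \citet{manski} in the context $q_A$.

\subsection{A Counterexample}

\begin{proposition}
\label{prop:counter}
Let $G$ have arcs $Z\to M$, $X\to M$ and $M\to Y$, with $V_A=\{Z\}$ and
$V_B=\{X,M,Y\}$, and let $\Q=\PP(Y(X=1)=1\mid Z=1)$. All variables are
critical, but $c^L\ne\hat c^L$ and $c^U\ne\hat c^U$. Moreover, each of the
equalities $\alpha_L=\beta_L$ and $\alpha_U=\beta_U$ fails for some strictly
positive compatible data.
\end{proposition}

\begin{proof}
For $y\in\{0,1\}$, let $h_y$ send $z$ to $(X,M,Y)=(0,z,y)$. Its two rows do
not clash, so it is valid. They display both values of $M$, which forces
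$r_Y$ to be the constant $y$ throughout $R_{h_y}$. Hence $c^L_{h_1}=1$ and
$c^U_{h_0}=0$. But no row has $X=1$, so $\hat c^L_{h_1}=0$ and
$\hat c^U_{h_0}=1$.

Now let $0<\varepsilon<1/3$. Generate $p$ by placing mass $1-\varepsilon$ on
$R_{h_1}$ and spreading mass $\varepsilon$ uniformly over $R$. The uniform
part contributes $\varepsilon/8$ to every $p_{b.z}$, so $p>0$ and
$\beta_L=\varepsilon/4$. For each of the two values of $z$, any
$x\in\mathcal X$ gives mass at most $\varepsilon$ to the hyperarcs with
$h(z)\neq h_1(z)$. Thus $x_{h_1}\ge1-2\varepsilon$, and
$\alpha_L\ge1-2\varepsilon>\beta_L$. Using $h_0$ instead gives
$\alpha_U\le2\varepsilon<1-\varepsilon/4=\beta_U$.
\end{proof}

The gap is in case (a) of the proofs of Theorems~6 and~7 of SI, where the
counterfactual outcome is taken to be free whenever no row matches. As the
example shows, rows that do not match can still fix every entry of $r_Y$ that
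the intervention could reach.

\subsection{Recovering the Published Formulas}

\begin{corollary}[Matching rows and closed form bounds]
\label{cor:closed}
\leavevmode
\begin{enumerate}[(a)]
\item For every $h\in H$ we have $\hat c^L_h\le c^L_h\le c^U_h\le\hat c^U_h$.
  Hence the published tests always give an interval containing
  $[\alpha_L,\alpha_U]$.
\item If $S\subseteq P_j$ for some $j\in O$, then $c^L=\hat c^L$. If
  $S\subseteq P_j$ for all $j\in O$, then $c^U=\hat c^U$.
\item Suppose $A\subseteq C$. Then $\alpha_L\ge\beta_L$ and
  $\alpha_U\le\beta_U$, with equality under the respective conditions in (b).
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $r\in R_h$. A matching row $v$ agrees with $w^r$ on $S$. Both satisfy
\eqref{eq:se} at each $j\in C\setminus S$, and $P_j\subseteq C$ for these $j$.
By induction in topological order they agree on $C\supseteq O$. So if some row
matches, all matching rows and all $w^r$ with $r\in R_h$ have the same
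outcome, and the four coefficients coincide. If no row matches, then
$\hat c^L_h=0$ and $\hat c^U_h=1$. This proves (a).

For (b) it remains to treat $h$ with no matching row. Let $j\in O$ satisfy
$S\subseteq P_j$. No row prescribes an entry $r_j(u)$ with $u_S=q_S$, so we can
overwrite all these entries by a constant $y_j$ and stay in $R_h$. The
counterfactual world uses one of them, so now $w^r_j=y_j$. Doing this for one
outcome with $y_j\ne q_j$ gives $c^L_h=0$. Doing it for all outcomes with
$y_j=q_j$ gives $c^U_h=1$.

If $A\subseteq C$, only the row $(q_A,h(q_A))$ can match. The constraints with
$a=q_A$ then give $\sum_h\hat c^L_hx_h=\beta_L$ and
$\sum_h\hat c^U_hx_h=\beta_U$ for every $x\in\mathcal X$. Part (c) follows
from (a), (b) and Theorem~\ref{thm:main}(c).
\end{proof}

In the multiple-treatment application of SI, all contexts and treatments are
parents of the outcome. Their closed form is therefore sharp there, whatever
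the arcs among the treatments.

\section{Bounds with Additional Observations}
\label{sec:obs}

Suppose we also observe $V_W=q_W$ for some $W\subseteq B$. With
$R_\W=\{r:h^r(q_A)_W=q_W\}$, the query becomes
\[
  \Q_W=\PP\big(V_O(V_I=q_I)=q_O\mid V_A=q_A,V_W=q_W\big)
      =\frac{\mu(R_\Q\cap R_\W)}{\mu(R_\W)} .
\]
Put $e_h=\one\{h(q_A)_W=q_W\}$ and $\pi=\sum_{b:\,b_W=q_W}p_{b.q_A}$. We use
the familiar fact that the data fix the denominator of such a query
\citep[see, e.g.,][Section~2]{bellot}.

\begin{corollary}
If $\pi>0$, the sharp bounds on $\Q_W$ are
\[
  \frac1\pi\min_{x\in\mathcal X}\sum_{h\in H}e_hc^L_hx_h
  \qquad\text{and}\qquad
  \frac1\pi\max_{x\in\mathcal X}\sum_{h\in H}e_hc^U_hx_h .
\]
\end{corollary}

\begin{proof}
The constraints of \eqref{eq:lp} give $\mu(R_\W)=\pi$. On $R_h$ the indicator
of $R_\W$ is the constant $e_h$, so the indicator of $R_\Q\cap R_\W$ has
minimum $e_hc^L_h$ and maximum $e_hc^U_h$ there. The proof of
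Theorem~\ref{thm:main}(c) now applies with $R_\Q\cap R_\W$ in place of $R_\Q$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A hyperarc fixes some entries of the truth tables and leaves the rest free. A
complete counterfactual world fixes a few more. Checking that no entry
receives two values is all that is needed to construct the pruned LPs exactly.
The faster tests of SI always give valid bounds, and
Corollary~\ref{cor:closed} gives a sufficient condition for these bounds to be
sharp. We have not characterized all graphs on which they are sharp.

\appendix

\section{Hardness of the Exact Coefficients}
\label{app:hard}

The published tests run in time polynomial in the size of the table $h$. We
show that no exact test can do so unless $\mathrm P=\mathrm{NP}$. Hardness of
counterfactual satisfiability in general is classical \citep{halpern}. Here we
verify it for this particular test. We use the NP-completeness of
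satisfiability with at most three literals per clause \citep{karp}. Nothing in
the main text depends on this appendix.

\begin{proposition}
Given $G$, $\Q$ and the table of a valid hyperarc $h$, deciding whether
$c^U_h=1$ is NP-complete.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}(b), an assignment $w\in K_h$ with $w_O=q_O$ is a
certificate. For hardness, take a formula with $m$ clauses of at most three
literals each, in variables $M_1,\dots,M_k$. Introduce
$\lceil\log_2(8m)\rceil$ contexts and a treatment $X$ without parents. Make
$X$ and all contexts the parents of every $M_i$. For each clause $\ell$, add
an outcome $Y_\ell$ whose parents are the variables of that clause. The query
sets $X=1$, fixes any context, and asks that all $Y_\ell$ equal $1$.

There are at least $8m$ and fewer than $16m$ rows. Set $X=0$ in all of them.
Choose the $M$ columns so that, for each clause, every assignment of its
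variables appears in some row. Let $Y_\ell$ be the truth value of clause
$\ell$. Distinct rows have distinct contexts and so do not clash at any $M_i$.
They do not clash at $X$ or at any $Y_\ell$ either, so $h$ is valid.

A candidate $w$ has $X=1$, so it clashes with no row at any $M_i$. It avoids
clashes at $Y_\ell$ exactly when its value of $Y_\ell$ is the truth value of
clause $\ell$ under $w$. Hence $c^U_h=1$ if and only if the formula is
satisfiable.
\end{proof}

\section{Examples of Causal Inference Problems}
\label{app:examples}

Appendix~B of SI lists seven problems, each with a single outcome $Y$. The
conditions of Corollary~\ref{cor:closed}(b) hold in Examples A, D, F and G.
They also hold in Example~E once its non-critical intervention on $\mathsf C$
is dropped. The published tests are exact in these five problems.

They are not exact in the other two. For $y\in\{0,1\}$, each hyperarc below is
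valid and has no matching row, yet forces the counterfactual outcome to be
$y$.

\paragraph{Example B.}
The contexts are $\mathsf C,\mathsf F$, and the query sets
$\mathsf A=\mathsf B=1$ in the context $\mathsf C=\mathsf F=1$. Take
$\mathsf A=\mathsf B=1-\mathsf C$, $\mathsf D=\mathsf E=0$ and $Y=y$. The
parents of $\mathsf D$ and $\mathsf E$ are among $\mathsf A,\mathsf B$, so the
rows with $\mathsf C=0$ force $\mathsf D=\mathsf E=0$ under the intervention.
The parents of $Y$ are $\mathsf C,\mathsf D,\mathsf E$, so the rows with
$\mathsf C=1$ then force $Y=y$.

\paragraph{Example C.}
The contexts are $W_1,W_3$, and the query sets $M_1=1$. Take $T=M_1=X_3=0$,
$M_2=W_1$ and $Y=y$. The only parent of $Y$ is $M_2$, so $r_Y$ is constant, as
in Proposition~\ref{prop:counter}.

\begin{thebibliography}{99}

\bibitem[Balke and Pearl(1994)]{balke}
A.~Balke and J.~Pearl. Counterfactual probabilities: Computational methods,
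bounds and applications. In \emph{Uncertainty in Artificial Intelligence},
pages 46--54, 1994.

\bibitem[Bellot(2026)]{bellot}
A.~Bellot. A graphical criterion for linear causal bounds.
arXiv:2611.33950, 2026.

\bibitem[Finkelstein and Shpitser(2020)]{finkelstein}
N.~Finkelstein and I.~Shpitser. Deriving bounds and inequality constraints
using logical relations among counterfactuals. In \emph{Uncertainty in
Artificial Intelligence}, PMLR 124, pages 1348--1357, 2020.

\bibitem[Fraser(2019)]{fraser}
T.~C. Fraser. A combinatorial solution to causal compatibility.
arXiv:1902.07091, 2019.

\bibitem[Halpern(2000)]{halpern}
J.~Y. Halpern. Axiomatizing causal reasoning. \emph{Journal of Artificial
Intelligence Research}, 12:317--337, 2000.

\bibitem[Karp(1972)]{karp}
R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of
Computer Computations}, pages 85--103. Plenum, 1972.

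\bibitem[Manski(1990)]{manski}
C.~F. Manski. Nonparametric bounds on treatment effects. \emph{American
Economic Review}, 80(2):319--323, 1990.

\bibitem[Poderini et~al.(2020)]{poderini}
D.~Poderini, R.~Chaves, I.~Agresti, G.~Carvacho, and F.~Sciarrino. Exclusivity
graph approach to instrumental inequalities. In \emph{Uncertainty in
Artificial Intelligence}, PMLR 115, pages 1274--1283, 2020.

\bibitem[Rossetto and Antonucci(2026)]{rossetto}
E.~Rossetto and A.~Antonucci. Partial identification under causal orders by
linear programming. arXiv:2608.24427, 2026.

\bibitem[Sachs et~al.(2023)]{sachs}
M.~C. Sachs, G.~Jonzon, A.~Sj\"olander, and E.~E. Gabriel. A general method
for deriving tight symbolic bounds on causal effects. \emph{Journal of
Computational and Graphical Statistics}, 32(2):567--576, 2023.

\bibitem[Shridharan and Iyengar(2022)]{si22}
M.~Shridharan and G.~Iyengar. Scalable computation of causal bounds. In
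\emph{International Conference on Machine Learning}, PMLR 162, pages
20125--20140, 2022.

\bibitem[Shridharan and Iyengar(2023)]{si23}
M.~Shridharan and G.~Iyengar. Scalable computation of causal bounds.
\emph{Journal of Machine Learning Research}, 24(237):1--35, 2023.
arXiv:2308.02709.

\end{thebibliography}
\end{document}
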